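# Mechanistic Independence Is Identifiable Exactly When It Is Falsifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on how latent factors act on observations can make the factors identifiable without assumptions on their distribution. So far, such guarantees have been obtained one constraint at a time. We show that the particular constraint does not matter. Call a model *modular* if the action of each factor on each observed coordinate can be reparametrized separately. For modular models that treat all factors alike and all coordinates alike, we prove that the factors are generically identifiable if and only if the model is *falsifiable*, that is, imposes some equation on the data manifold. This happens exactly when the generators obey a nonzero algebraic differential equation and there are more observed than latent dimensions. We give a pairwise version that needs no symmetry, and we show that the true constraint need not be known, because any least expressive model of this kind that fits the data recovers the factors. The results apply to softmax-masked slot decoders, alpha compositing, and per-coordinate neural heads and Kolmogorov–Arnold networks of any finite depth and width.

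## 1 Introduction

A representation is disentangled if its components correspond to the factors that generated the data. Without further assumptions this correspondence cannot be learned, even if the factors are statistically independent (Hyvärinen & Pajunen, 1999).

One remedy is to restrict the generator. Identifiability is known when the factors affect disjoint coordinates (Brady et al., 2023), have suitably different supports (Zheng & Zhang, 2023), combine additively (Lachapelle et al., 2023), or have vanishing cross-derivatives of some order (Brady et al., 2025). Matthes, Han and Shen (2025) collected these conditions under the name *mechanistic independence* and arranged them in a hierarchy of Types D, M, S and H$_n$. They remarked that mechanistic independence, unlike statistical independence, has no universal definition, and they left other criteria to future work.

Each known criterion comes with its own proof and its own side conditions. Each is also restrictive. For instance, normalizing the masks of a slot decoder already destroys additivity (Lachapelle et al., 2023). This raises two questions. Which constraints on a generator identify its factors? And do different constraints identify the same factors?

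We answer both questions for a broad family of constraints, of arbitrary order and degree. The form of the equations turns out to be irrelevant. What matters is an invariance that most existing criteria share: they survive when the influence of one factor on one observed coordinate is changed while everything else is held fixed. Our contributions are the following.

- We prove that a symmetric modular model is generically identifiable if and only if it is falsifiable. Any nonzero equation and one extra observed dimension suffice, and both are necessary (Theorem 1).
- We introduce *Type A independence*, which asks only for some algebraic relation among the derivatives with respect to two factors. It yields identifiability without symmetry (Theorem 2).
- We prove a *dimension gap*: a competing symmetric modular model that fits generic data either recovers the same factors or is strictly more expressive (Theorem 3).
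- We deduce identifiability for slot networks with essentially arbitrary finite heads (Corollary 1).

**Notation.** Let $[n]=\{1,\dots,n\}$. The latent space is $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$ with $K\ge2$ and all $d_i\ge1$. A point $s$ has factors $s_1,\dots,s_K$ and scalar coordinates $s^1,\dots,s^d$. A map is *blockwise* if it has the form $s\mapsto(h^1(s_1),\dots,h^K(s_K))$. The $N\ge d$ observed coordinates are called *outputs*. Smooth means $C^\infty$.

## 2 Disentanglement and Identifiability

### 2.1 Data Generating Process

Observations are $x=g(s)$, where the generator $g\colon\mathcal S\to\mathbb R^N$ is a smooth immersion of an open set $\mathcal S\subseteq\mathbb R^d$. We use only the data manifold $g(\mathcal S)$, so the latent distribution may be any distribution with full support. The generator need not be injective.

A decoder $\hat g$ *reconstructs $g$ near $s$* if $\hat g=g\circ v$ on some open set, where $v$ is a diffeomorphism onto a neighborhood of $s$. This holds whenever $g$ and $\hat g$ are local diffeomorphisms onto the same manifold. The decoder is *disentangled at $s$* if, near $v^{-1}(s)$, the map $v$ is blockwise up to a permutation of the factors.

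We work locally. By Theorem 1 of Matthes et al. (2025), local disentanglement everywhere implies global disentanglement if $\mathcal S$ is simply connected, the slices of $\mathcal S$ obtained by fixing one factor are path-connected, and $\hat g$ is a covering map.

### 2.2 Models and Independence Criteria

Let $\mathcal R$ be the real polynomial ring in the variables $u_{n,\alpha}$, for $n\in[N]$ and multi-indices $\alpha\in\mathbb N_0^d$. For $P\in\mathcal R$, the function $P[g]$ is obtained by substituting $\partial^\alpha g_n$ for $u_{n,\alpha}$.

**Definition 1 (Model and criterion).** Let $\mathcal G$ be a set of smooth maps from open subsets of $\mathbb R^d$ to $\mathbb R^N$, not all locally constant. Its *criterion* is the ideal
$$I(\mathcal G)=\{P\in\mathcal R: P[g]\equiv0\text{ for all }g\in\mathcal G\}.$$
We call $\mathcal G$ a *model* if $I(\mathcal G)$ is prime. A smooth map *satisfies the criterion* if every $P\in I(\mathcal G)$ vanishes on it.

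Primality says that $\mathcal G$ is a single family rather than a union of several, so that its generic members are well defined. It holds for the solutions of linear equations with constant coefficients and for the architectures of Section 3.4.

**Definition 2 (Modularity).** A model $\mathcal G$ is *modular* if:

1. For $g\in\mathcal G$ and invertible blockwise affine maps $h_1,\dots,h_N$, the map $(g_1\circ h_1,\dots,g_N\circ h_N)$ belongs to $\mathcal G$ on every open set where it is defined.
2. Either (1) also holds for all locally defined blockwise diffeomorphisms $h_n$, or $\mathcal G$ is closed under adding a smooth function of any one factor to any one output.

It is *symmetric* if $d_1=\dots=d_K$ and $\mathcal G$ is closed under permutations of the outputs and of the factors.

Condition (1) says that the mechanisms can be adjusted separately. Condition (2) says that each factor acts nonparametrically. Neither says anything about how the factors are combined. Symmetry concerns the model, not its individual members.

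### 2.3 Identifiability and Falsifiability

A statement about a pair $(g,s)$ holds *generically in $\mathcal G$* if there is a polynomial $\Delta\in\mathcal R\setminus I(\mathcal G)$ such that it holds whenever $g$ satisfies the criterion and $\Delta[g](s)\ne0$.

**Definition 3 (Generic identifiability).** A model is *generically identifiable* if, generically, $g$ is an immersion at $s$ and every decoder that satisfies the criterion and reconstructs $g$ near $s$ is disentangled at $s$.

Only the generator is assumed generic. The competing decoder is arbitrary.

Let $W\in\mathcal R$ be the Jacobian determinant of the first $d$ outputs. Suppose $W\notin I(\mathcal G)$, which is automatic for symmetric modular models (Lemma 2). Where $W[g]\neq0$, the data manifold is locally a graph $x_n=y_n(x_1,\dots,x_d)$, $n>d$. A *data polynomial* is a polynomial in $x_1,\dots,x_d$, the $y_n$ and their derivatives. By the chain rule its value is $P[g]/W[g]^e$ for some $P\in\mathcal R$ and $e\ge0$. The data polynomials with $P\in I(\mathcal G)$ form a prime ideal $\mathfrak a(\mathcal G)$, the *data ideal*.

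**Definition 4 (Falsifiability).** A model is *falsifiable* if $\mathfrak a(\mathcal G)\ne0$.

Thus a falsifiable model predicts an equation that can be checked on the data manifold without access to any latent coordinates.

## 3 Identifiability via Modular Mechanisms

### 3.1 Identifiability of Symmetric Models

**Theorem 1 (Falsifiability equals identifiability).** For a symmetric modular model $\mathcal G$, the following are equivalent:

1. $\mathcal G$ is falsifiable.
2. $I(\mathcal G)\ne0$ and $N\ge d+1$.
3. $\mathcal G$ is generically identifiable.

The equation in (2) is arbitrary. It may involve all factors at once, so any $K-1$ of them may interact without restriction. No separability condition and no irreducibility of the factors is assumed.

The proof, given in Appendix A.4, shows more: the unordered family of factor tangent spaces is a rational function of finitely many derivatives of the data manifold.

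### 3.2 Identifiability of Type A

We next allow factors of different dimensions and outputs with different mechanisms.

**Definition 5 (Mechanistic independence of Type A).** Factors $i\ne j$ are *independent of Type A at output $n$* if $I(\mathcal G)$ contains a nonzero polynomial in $g_n$ and its derivatives with respect to $s_i$ and $s_j$ alone. Let $\mu_{ij}$ be the number of outputs at which this fails.

The letter stands for *algebraic*. Types D and H$_n$ are the special cases in which the polynomial is a product of two first derivatives or a single mixed derivative. Type A also holds at every output that ignores one of the two factors.

**Theorem 2 (Identifiability of Type A).** Let $q=\max_{i\ne j}(\mu_{ij}+d_i+d_j)$. A model $\mathcal G$ is generically identifiable if:

1. $\mathcal G$ is modular.
2. The Jacobian of some member at some point keeps rank $d$ after any $q$ rows are deleted.

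Two factors may therefore interact freely on some outputs and through any algebraic constraint on the others. The proof is in Appendix A.5.

### 3.3 Identifiability without Knowing the Criterion

So far the learner has imposed the true criterion. Suppose now that it uses another model $\mathcal G'$, possibly with a different number $K'$ of factors.

Let $\rho_k(\mathcal G)$ be the dimension of the variety cut out by the elements of $\mathfrak a(\mathcal G)$ of order at most $k$. It counts the degrees of freedom in the order-$k$ Taylor expansion of a data manifold from $\mathcal G$.

**Theorem 3 (Dimension gap).** Let $\mathcal G$ and $\mathcal G'$ be symmetric modular models with the same $d$ and $N$, and let $\mathcal G$ be falsifiable. Then one of the following holds:

1. Generically in $\mathcal G$, no decoder satisfying the criterion of $\mathcal G'$ reconstructs $g$ near $s$.
2. $\rho_k(\mathcal G')>\rho_k(\mathcal G)$ for all large $k$.
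3. $\rho_k(\mathcal G')=\rho_k(\mathcal G)$ for all $k$, and $K'=K$. Generically in $\mathcal G$, every decoder that satisfies the criterion of $\mathcal G'$ and reconstructs $g$ near $s$ is disentangled at $s$.

Consequently, among finitely many symmetric modular candidates that include the true model, every least expressive one that fits recovers the factors and their number. This parallels the sparsity gap of Type S, with the number of free Taylor coefficients in place of the number of nonzero Jacobian entries.

### 3.4 Identifiability of Slot Networks

A *slot network* has outputs
$$x_n=H_n\big(a_{n,1}(s_1),\dots,a_{n,K}(s_K)\big),\qquad n\in[N],$$
where the features $a_{n,i}\colon\mathbb R^{d_i}\to\mathbb R^m$ are free smooth functions and $m$ is arbitrary. The heads $H_n$ have a common finite computation graph, built from:

- real weights, sums and products;
- fixed univariate activations, each analytic on an open set containing every value it can receive;
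- free smooth functions of at most $p$ variables.

Each weight or free function in the head is either shared by all outputs or separate for each. We assume that the head can depend on every slot.

**Corollary 1 (Slot networks).** Assume one of the following:

1. The $d_i$ are equal, the family of heads is closed under permuting the slots, $p<d$, and $N\ge d+1$.
2. $p<d_i+d_j$ and $N\ge d+d_i+d_j$ for all $i\ne j$.

Then, for a residual set of parameters, every decoder of the same architecture that reconstructs $g$ near an immersion point is disentangled there. If the free functions of $g$ are polynomials of a sufficiently large degree, this holds for Lebesgue almost every parameter. Both statements remain true if the $d_i$ are equal and the features are tied across slots.

Case (1) includes the masked decoder of object-centric learning (Locatello et al., 2020), with one channel per pixel:
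$$x_n=\sum_{i}\frac{e^{b_n(s_i)}}{\sum_je^{b_n(s_j)}}\,c_n(s_i).$$
It also includes fully connected heads of any size with analytic activations, and decoders in which each output is its own smooth Kolmogorov–Arnold network (Liu et al., 2025). Case (2) includes alpha compositing in a fixed depth order.

## 4 Discussion

### 4.1 Hierarchy of Criteria

Matthes et al. (2025) observed a tradeoff in which weaker independence between factors is paid for by stronger conditions within them. For generic generators, Theorem 1 removes this tradeoff. A symmetric modular model can be enlarged at will, and it stays identifiable from $d+1$ outputs as long as one equation survives. What changes is the exceptional set: a generator that is generic in a small model can be exceptional in a larger one (Example 3). Theorem 3 resolves this conflict in favor of the smaller model.

### 4.2 Factors of Variation as Shared Characteristic Directions

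The proofs rest on the following picture. Perturb output $n$ by a small, rapidly oscillating wave. The equations of the model permit this, to leading order, only for certain wave directions. These form a cone $C_n$, the *characteristic variety*. Any nonzero equation makes $C_n$ a proper subset of all directions.

Directions belonging to a single factor always lie in $C_n$, because the factor acts through a free function. The cone may contain much more. But reparametrizing output $n$ moves the extra part of $C_n$ while leaving all other outputs fixed. Hence the directions common to all outputs form a union of coordinate subspaces, which determines the factors.

Finally, a wave in any one output bends the data manifold. The union of the cones is therefore visible in the data. The main work is to recover their intersection from their union when there are only $d+1$ outputs.

### 4.3 Applicability and Limitations

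Our guarantees are generic and assume exact reconstruction with the correct latent dimension. They complement the explicit sufficient conditions of earlier work, which can certify an individual generator. We give no bound on the order of $\Delta$ and no training algorithm.

Modularity requires separate features for each output. It fails for orthogonality constraints, which couple the outputs, and for decoders whose outputs all read from a narrow shared layer. Examples 1 and 2 show that neither part of Definition 2 can simply be dropped.

## 5 Related Work

The closest works are those of Matthes et al. (2025), Lachapelle et al. (2023) and Brady et al. (2023; 2025), each of which treats specific criteria. Other results use Jacobian orthogonality (Gresele et al., 2021; Simon et al., 2026; Timilsina et al., 2026), Jacobian volume (Nguyen & Fu, 2025) or dependency sparsity (Zheng et al., 2026). Kori et al. (2024) identify slots under a mixture prior. Expressing independence of mechanisms through a group action follows Besserve et al. (2018).

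That superpositions of functions of few variables satisfy algebraic differential equations goes back to Hilbert and Ostrowski. Filom et al. (2021) proved it for neural networks, and we reuse this counting argument. Beloshapka (2026) relates superposition complexity to characteristic sets of linear systems. These works study a function in known input coordinates, whereas we observe only an image and must recover the coordinates.

Differential elimination is a classical tool for parameter identifiability (Ljung & Glad, 1994). Linearization through Kähler differentials is due to Johnson (1969). Lemma 2 adapts the general-translate argument of Kleiman (1974). Deducing uniqueness from a common tangent space is familiar from tensor decomposition (Chiantini & Ottaviani, 2012).

## 6 Conclusion

For symmetric modular models, every constraint that the data could refute also identifies the factors generically, and models that impose the same equations on the data identify the same factors. Modularity can thus serve as a common principle behind mechanistic independence. Effective bounds and guarantees under noise remain open.

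## A Proofs

### A.1 Algebraic Setting

We use two standard groups of facts.

**(F1)** (Eisenbud, 1995, Chapter 16 and Appendix A1.) For a field $F\supseteq\mathbb R$, let $\Omega_F$ be its space of Kähler differentials over $\mathbb R$. Elements of $F$ are algebraically independent over $\mathbb R$ if and only if their differentials are linearly independent. For a subfield $E\supseteq\mathbb R$, the map $F\otimes_E\Omega_E\to\Omega_F$ is injective. A tensor product of two fields over a field of characteristic zero is reduced.

**(F2)** (Hotta et al., 2008, Appendix D.) Let $D$ be a filtered ring whose associated graded ring is a polynomial ring over a field. Every finitely generated $D$-module $M$ has a characteristic variety $\operatorname{Ch}(M)$, which is a closed cone. For $M=D/J$ it is the zero set of the principal symbols of the elements of $J$. For a submodule $M'$,
$$\operatorname{Ch}(M)=\operatorname{Ch}(M')\cup\operatorname{Ch}(M/M').$$
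We always include $0$ in $\operatorname{Ch}(M)$. A finite-dimensional module then has $\operatorname{Ch}(M)=\{0\}$.

**Realizations.** Fix a model, and write $I=I(\mathcal G)$. Let $E$ be the fraction field of $\mathcal R/I$, and put $x_n=u_{n,0}$. Let $E_n$ be the subfield generated over $\mathbb R$ by the $u_{n,\alpha}$, and let $E_{-n}$ be generated by all $E_m$ with $m\ne n$. A bar denotes algebraic closure.

The derivations $\partial_ku_{n,\alpha}=u_{n,\alpha+e_k}$ preserve $I$. Adjoin indeterminates $s^1,\dots,s^d$, on which $\partial_k$ acts as $\partial/\partial s^k$. A *realization* of the model is an algebraically closed field $F\supseteq E(s)$ with commuting extensions of the $\partial_k$. The algebraic closure of $E(s)$ is one.

Let $T$ be the $F$-span of the $\partial_k$. For $f\in F$ define $\nabla f\in T^*$ by $\nabla f(t)=t(f)$. A covector $\omega\in T^*$ has coordinates $\omega_k=\omega(\partial_k)$. When we say that a subvariety of $T^*$ is defined over a subfield, we refer to these coordinates.

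For $A\subseteq[K]$, let $V_A$ be the span of the $\nabla s^k$ with $k$ in the blocks of $A$, and write $V_i=V_{\{i\}}$. We call the $V_A$ *coordinate subspaces*. The smallest $A$ with $\omega\in V_A$ is $\operatorname{supp}\omega$.

**Linearization.** Let $D=F[\partial_1,\dots,\partial_d]$ be the ring of differential operators, filtered by order. Principal symbols are polynomials on $T^*$. Each $t\in T$ acts on $\Omega_F$ by the Lie derivative $t(a\,db)=t(a)\,db+a\,d(tb)$. Put
$$\Theta=\{\theta\in\Omega_F:\theta(t)=0\text{ for all }t\in T\}.$$
The space $T$ is closed under brackets, and $(at)\theta=a(t\theta)+\theta(t)\,da$. Hence $\Theta$ is a left $D$-module. Both $D$ and $\Theta$ depend only on $F$ and $T$, not on the basis of $T$.

The latent coordinates enter through the derivation
$$\delta\colon F\to\Theta,\qquad \delta f=df-\sum_k(\partial_kf)\,ds^k,$$
which commutes with each $\partial_k$. The $s^k$ are algebraically independent over $E$, so $df\mapsto\delta f$ embeds $F\otimes_E\Omega_E$ in $\Theta$. Set
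$$\Theta_n=D\,\delta x_n,\qquad\Theta_{-n}=\sum_{m\ne n}\Theta_m,\qquad C_n=\operatorname{Ch}(\Theta_n).$$
Then $\delta(\bar E_n)\subseteq\Theta_n$ and $\delta(\bar E_{-n})\subseteq\Theta_{-n}$.

Let $J_n$ be the annihilator of $\delta x_n$. An operator $\sum c_\alpha\partial^\alpha$ lies in $J_n$ exactly when $\sum c_\alpha\,du_{n,\alpha}=0$. Thus $J_n$ is spanned over $F$ by the linearizations
$$\sum_\alpha\frac{\partial P}{\partial u_{n,\alpha}}\,\partial^\alpha\tag{1}$$
of those $P\in I$ that involve only output $n$.

For $B\subseteq[K]$, let $C_n^B\subseteq V_B$ be the zero set of the symbols of those operators in $J_n$ that differentiate only in the blocks of $B$. This cone is defined over $E_n$, it contains the coordinate projection of $C_n$ to $V_B$, and $C_n^{[K]}=C_n$. By (F1), $C_n^B\neq V_B$ whenever $I$ contains a nonzero polynomial in $g_n$ and its derivatives in the blocks of a nonempty set $B$.

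### A.2 Characteristic Varieties of Modular Models

In this section the model is modular. Output $n$ *depends on* factor $i$ if $\partial_kx_n\ne0$ for some $k$ in block $i$.

**Lemma 1.** If output $n$ depends on factor $i$, then $V_i\subseteq C_n$.

*Proof.* Choose $k$ in block $i$ with $\partial_kx_n\ne0$. Fix $g\in\mathcal G$, a point $s^*$ in its domain, and a real vector $\omega$ supported in block $i$. The function $\psi(s)=\exp\langle\omega,s-s^*\rangle$ depends only on $s_i$.

By Definition 2(2), for small $\epsilon$ we stay in $\mathcal G$ near $s^*$ if we replace $g_n$ by $g_n(s+\epsilon\psi(s)e_k)$ in the first case, or by $g_n+\epsilon\psi$ in the second. Put $b=\partial_kx_n$ or $b=1$, respectively. Differentiate $P=0$ with respect to $\epsilon$ at $\epsilon=0$ and $s=s^*$. Since $g$ and $s^*$ are arbitrary, each operator (1), and hence each $\sum c_\alpha\partial^\alpha\in J_n$, satisfies
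$$\sum_\alpha c_\alpha(\partial+\omega)^\alpha b=0\quad\text{in }F.$$
The left side is a polynomial in $\omega$ that vanishes at all real points of $V_i$, so it is the zero polynomial on $V_i$. Its part of degree equal to the order of the operator is $b$ times the principal symbol. As $b\ne0$, the symbol vanishes on $V_i$. ∎

**Lemma 2 (General position).** Let $B\subseteq[K]$ be nonempty.

1. An irreducible variety $Y\subseteq C_n^B$ that is defined over $\bar E_{-n}$ lies in a coordinate subspace contained in $C_n^B$.
2. Take $\dim V_B$ distinct outputs. Every point common to their cones $C_n^B$ lies in a coordinate subspace contained in one of these cones.
3. If output $n$ depends on every factor, the coordinates of $\nabla x_n$ are algebraically independent over $\bar E_{-n}$. In particular, the gradients of any $d$ such outputs are linearly independent.

*Proof.* Let $\Gamma=\prod_i\mathrm{GL}(d_i,\mathbb R)$. By Definition 2(1), each $\gamma\in\Gamma$ induces an automorphism $\sigma_\gamma$ of $E$ that fixes $E_{-n}$ and sends $\partial^\alpha x_n$ to $(\gamma^\top\partial)^\alpha x_n$. Extend it to $\bar E$.

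(1) The automorphism $\sigma_\gamma$ permutes the $E$-linear relations among the $du_{n,\alpha}$. It therefore permutes the symbols defining $C_n^B$, by $p(\omega)\mapsto p^{\sigma_\gamma}(\gamma^\top\omega)$, where the superscript denotes the action on coefficients.

Let $\omega\in Y$ have coordinates in $\bar E_{-n}$. Then $\gamma^{-\top}\sigma_\gamma(\omega)\in C_n^B$ for every $\gamma$. The point $\sigma_\gamma(\omega)$ is one of the finitely many conjugates $\tilde\omega$ of $\omega$ over $E_{-n}$. Thus finitely many Zariski closed sets $\{\gamma:\gamma^{-\top}\tilde\omega\in C_n^B\}$ cover $\Gamma$. Since $\Gamma$ is Zariski dense in the irreducible group $\prod_i\mathrm{GL}(d_i,F)$, one of them is the whole group.

The orbit of $\tilde\omega$ is dense in $V_{\operatorname{supp}\tilde\omega}=V_{\operatorname{supp}\omega}$, so this subspace lies in $C_n^B$. Such points $\omega$ are dense in $Y$, and there are finitely many coordinate subspaces. Irreducibility of $Y$ gives the claim.

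(2) Call an irreducible cone *exceptional* if it lies in no coordinate subspace of the stated kind. We show by induction that exceptional components of the intersection of the first $r$ cones have dimension at most $\dim V_B-r$. For $r=0$ the intersection is $V_B$.

An exceptional component at step $r+1$ lies in a component $Y$ at step $r$, which is also exceptional. The component $Y$ is defined over the algebraic closure of the field of the first $r$ outputs. By (1) it is not contained in the next cone, so the dimension drops. At the last step only $\{0\}=V_\varnothing$ could remain, and it is not exceptional.

(3) If a polynomial over $E_{-n}$ vanishes at $\nabla x_n$, applying $\sigma_\gamma$ shows that it vanishes at $\gamma^\top\nabla x_n$ for all $\gamma$. These points are Zariski dense in $T^*$, so the polynomial is zero. Algebraic independence passes to $\bar E_{-n}$. ∎

**Lemma 3 (The data determine the union).**

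1. $\operatorname{Ch}\big((\Theta_n+\Theta_{-n})/\Theta_{-n}\big)=C_n$, and $\Theta_n\cap\Theta_{-n}$ is finite-dimensional.
2. Let $O\subseteq[N]$ be such that each $\nabla x_n$, $n\in O$, lies in the span of the other gradients indexed by $O$. Let $\Theta^O$ be the $D$-module generated by the forms $\sum_{n\in O}c_n\,dx_n$ with $\sum_{n\in O}c_n\nabla x_n=0$. Then
$$\operatorname{Ch}(\Theta^O)=\bigcup_{n\in O}C_n.$$

*Proof.* (1) Let $\partial_k^{(n)}$ act as $\partial_k$ on the variables of output $n$ and as zero on the others. Translating output $n$ alone preserves $\mathcal G$, so these commuting derivations preserve $I$. Their Lie derivatives make $\Omega_E$ a module over the Noetherian skew polynomial ring $E[\partial_1^{(n)},\dots,\partial_d^{(n)}]$.

The span $M_n$ of the $du_{n,\alpha}$ is a cyclic submodule. The forms $du_{m,\alpha}$ with $m\neq n$ are killed by every $\partial_k^{(n)}$. Their span $M_{-n}$ is therefore a submodule in which each element generates a finite-dimensional submodule. The intersection $M_n\cap M_{-n}$ is finitely generated, hence finite-dimensional. Extending scalars, $\Theta_n\cap\Theta_{-n}$ is finite-dimensional. Now apply (F2).

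(2) Each generator equals $\sum c_n\,\delta x_n$. So $\Theta^O\subseteq\sum_{n\in O}\Theta_n$, which gives one inclusion. For each $n\in O$ some generator has $c_n\neq0$. Hence $\Theta^O$ maps onto $(\Theta_n+\Theta_{-n})/\Theta_{-n}$, and (1) gives the other inclusion. ∎

The definition of $\Theta^O$ involves only $F$, $T$ and the $x_n$. It does not involve latent coordinates.

### A.3 From Realizations to Smooth Decoders

A *common realization* of $\mathcal G$ and $\mathcal G'$ is a field $F$ that realizes both, with the same elements $x_n$ and the same space $T$. Objects belonging to $\mathcal G'$ carry a prime, and its latent coordinates are $z^1,\dots,z^d$. The case $\mathcal G'=\mathcal G$ is allowed.

**Proposition 1.** Suppose that $W$ lies in neither criterion and that $\mathfrak a(\mathcal G)=\mathfrak a(\mathcal G')$. Suppose also that $\{V_1,\dots,V_K\}=\{V_1',\dots,V'_{K'}\}$ in every common realization. Then $K=K'$ and, generically in $\mathcal G$, every decoder that satisfies the criterion of $\mathcal G'$ and reconstructs $g$ near $s$ is disentangled at $s$.

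*Proof.* **Step 1.** *Constructing common realizations.* Let $G=(\partial_kx_n)_{n,k\le d}$, and define derivations $X_l=\sum_k(G^{-1})_{kl}\partial_k$ of $E(s)$. They are dual to $\nabla x_1,\dots,\nabla x_d$. They commute, since their brackets are combinations of the $\partial_k$ that kill $x_1,\dots,x_d$.

The subfield $E_0$ generated by all $X^\alpha x_n$ is the fraction field of the ring of data polynomials modulo $\mathfrak a(\mathcal G)$. The same field, with the same derivations, lies in $E'(z)$. So the $X_l$ act on the reduced ring
$$\mathcal A=E(s)\otimes_{E_0}E'(z).$$

Every minimal prime $\mathfrak p$ of $\mathcal A$ is stable under the $X_l$. Indeed, if $a\in\mathfrak p$, then $ab=0$ for some $b\notin\mathfrak p$. Hence $b^2X_la=0$, and $X_la\in\mathfrak p$.

Let $F_{\mathfrak p}$ be the algebraic closure of the fraction field of $\mathcal A/\mathfrak p$. Define $\partial_k=\sum_lG_{lk}X_l$ and $\partial'_k=\sum_lG'_{lk}X_l$ on it. Each family commutes, because the coefficients of its brackets are computed in $E$ or in $E'$. Thus $F_{\mathfrak p}$ is a common realization. In particular $K=K'$.

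**Step 2.** *A rational formula for the factors.* Let $P_i$ be the coordinate projection of $\mathbb R^d$ onto block $i$. The matrices $\Pi_i=GP_iG^{-1}$ represent, in the basis $X_l$, the splitting of $T$ dual to $T^*=\bigoplus_iV_i$. Encode them without their order in the polynomial
$$\Phi(\tau,M)=\prod_{i=1}^K\big(\tau-\operatorname{tr}(M\Pi_i)\big),$$
where $\tau$ and the entries of $M$ are indeterminates.

By hypothesis $\Phi=\Phi'$ in every $F_{\mathfrak p}$. As $\mathcal A$ is reduced, corresponding coefficients satisfy $b\otimes1=1\otimes b'$. This forces $b=b'\in E_0$. Hence there are data polynomials $Q_0\notin\mathfrak a(\mathcal G)$ and $Q_b$ such that
$$Q_0\,b=Q_b\ \text{ in }E,\qquad Q_0\,b'=Q_b\ \text{ in }E'.$$
After multiplication by a power of $W$, these are equations in $I(\mathcal G)$ and $I(\mathcal G')$. They therefore hold for *every* smooth map satisfying the respective criterion, wherever $W\ne0$.

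**Step 3.** *Evaluating the formula.* Let $\Delta$ be $W$ times the numerator of $Q_0$. Then $\Delta\notin I(\mathcal G)$. Suppose that $\Delta[g](s)\ne0$ and that $\hat g=g\circ v$ satisfies the criterion of $\mathcal G'$.

Both maps parametrize the same graph, so they give the same values to $Q_0$ and $Q_b$. Thus $\Phi[g]=\Phi'[\hat g]$ at corresponding points near $s$. By unique factorization the two sets of projections agree. Since $G[\hat g]=G[g]\,Dv$, the Jacobian $Dv$ is block diagonal up to a permutation of blocks. The permutation is locally constant because $Dv$ is continuous and invertible. So on a small box $v$ is blockwise up to a permutation. ∎

### A.4 Proof of Theorem 1

**Proposition 2.** Let $\mathcal G$ and $\mathcal G'$ be symmetric modular models with nonzero criteria, and let $N\ge d+1$. In every common realization, $\{V_1,\dots,V_K\}=\{V'_1,\dots,V'_{K'}\}$.

*Proof.* **Step 1.** *The intersection of the cones.* By symmetry, every output depends on every factor.

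Each $C_n$ is a proper subset of $T^*$. Otherwise, by symmetry, $J_n=0$ and $\Theta_n\cong D$ for all $n$. The module $D$ has no nonzero finite-dimensional submodule, so by Lemma 3(1) the sum of the $\Theta_n$ would be direct. Then all $du_{n,\alpha}$ would be independent, and $I=0$.

Now discard all but the first $d+1$ outputs. The models stay symmetric and modular, and the remaining cones are unchanged. So assume $N=d+1\ge3$.

Permutations of outputs and of factors induce automorphisms of $E$, which we extend to $\bar E$. They show that whether $V_A$ lies in $C_n$, and whether it is a component of $C_n$, depends only on $|A|$. By Lemma 1 there is $r$ with $1\le r\le K-1$ such that $V_A\subseteq C_n$ exactly when $|A|\le r$. Lemma 2(2) gives
$$\Lambda:=\bigcap_nC_n=\bigcup_{|A|=r}V_A.$$
The $V_i$ are the minimal nonzero intersections of components of $\Lambda$. It therefore suffices to show $\Lambda=\Lambda'$.

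**Step 2.** *The union of the cones.* By Lemmas 2(3) and 3(2),
$$U:=\bigcup_nC_n=\bigcup_nC'_n.$$
Let $Y$ be a component of $C_n$. It is defined over $\bar E_n$. If it lies in another $C_m$, then Lemma 2(1) gives $Y\subseteq\Lambda$. So $Y=V_A$ with $|A|=r$, and $Y$ is a component of every cone. We call such components *shared*. Otherwise $Y$ lies in no other cone, and we say that $n$ *owns* $Y$.

In both cases $Y$ is a component of $U$. By symmetry each output owns the same number $c$ of components. The number $f$ of shared components is $0$ or $\binom Kr$. The same description holds for $\mathcal G'$, so
$$Nc+f=Nc'+f'.\tag{2}$$

To compare the two linearizations, put $\xi^k=\delta z^k$. The definitions give
$$\delta a=\delta'a+\sum_k(\partial'_ka)\,\xi^k\qquad(a\in F).\tag{3}$$

**Step 3.** *The case in which there are shared components.* Exchanging the models if necessary, assume $f'>0$. Arrange $[K']$ in a cycle, and consider the $K'$ intervals $A$ of length $r'$. Each of these $V'_A$ is a component of $U$. Since $K'\le d<N$, some output $n$ of $\mathcal G$ owns none of them. They are therefore all defined over $\bar E_{-n}$.

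As $r'<K'$, the intervals containing $j$ intersect in $\{j\}$. So every $V'_j$, and hence every sum of them, is defined over $\bar E_{-n}$.

Let $k$ belong to block $j$ of $\mathcal G'$. The annihilator of $V'_j$ in $T$ is spanned by vectors $t=\sum_lt^l\partial_l$ with $t^l\in\bar E_{-n}$. Applying $\delta$ to $t(z^k)=0$ gives
$$t\,\xi^k=-\sum_l(\partial_lz^k)\,\delta t^l\in\Theta_{-n}.$$
So, modulo $\Theta_{-n}$, the module generated by $\xi^k$ has characteristic variety inside $V'_j\subseteq C'_n$. Take $a=x_n$ in (3) and use Lemma 3(1). This yields $C_n\subseteq C'_n$.

Both cones are unions of components of $U$, so $c+f\le c'+f'$. Together with (2), this gives $c\ge c'$. By Lemma 2(1), no component owned by $n$ in $\mathcal G$ is defined over $\bar E_{-n}$. So none has the form $V'_A$, and all of them are owned by $n$ in $\mathcal G'$ too. Thus $c=c'$, $f=f'$ and $C_n=C'_n$.

Every $V'_A$ with $|A|=r'$ now lies in $C_n$ and is defined over $\bar E_{-n}$. By Lemma 2(1) it lies in $\Lambda$, so it is a shared component for $\mathcal G$. Since $f=f'>0$, we obtain $\Lambda=\Lambda'$.

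**Step 4.** *The case in which there are no shared components.* Let $f=f'=0$. Each component $Y$ of $U$ has an owner $o(Y)$ in $\mathcal G$ and an owner $o'(Y)$ in $\mathcal G'$. If these always agree, then $C_n=C'_n$ for all $n$ and we are done. Suppose instead that some component $Z$ has
$$o(Z)=n\ne m=o'(Z).$$

Since $Z$ is irreducible and nonzero, (F2) shows that
$$\mathcal N=\{\theta\in\Theta:Z\not\subseteq\operatorname{Ch}(D\theta)\}$$
is a submodule. Write $\equiv$ for congruence modulo $\mathcal N$. We have $\Theta_l\subseteq\mathcal N$ for $l\ne n$ and $\Theta'_l\subseteq\mathcal N$ for $l\ne m$, while $\eta:=\delta x_n\notin\mathcal N$. For $L\in D$, the module $D\eta/DL\eta$ is a quotient of $D/DL$. Therefore:
$$\text{if }L\eta\equiv0,\text{ then the symbol of }L\text{ vanishes on }Z.\tag{4}$$

The gradients $\nabla x_l$ with $l\ne m$ form a basis of $T^*$. Let $w=\sum_kw^k\partial'_k$ be the vector with $w(x_n)=1$ and $w(x_l)=0$ for $l\ne m,n$. Equation (3) for $a=x_l$, $l\neq m$, gives
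$$\xi^k\equiv w^k\eta.\tag{5}$$

*Claim. If $Y$ is a component with $l=o(Y)\ne n$ and $o'(Y)\ne m$, then $Y$ is the line $F\,\nabla x_l$.*

Let $\omega\in Y$, and let $t=\sum_jt^j\partial_j=\sum_kt'^k\partial'_k$ annihilate the tangent space of $Y$ at $\omega$. The ideal of $Y$ is generated by polynomials $p$ over $\bar E_l$, and $t$ is a combination of their gradients at $\omega$. Applying $\delta$ to $p(\omega)=0$ shows that $\sum_jt^j\delta\omega_j\in\Theta_l\subseteq\mathcal N$. In the same way $\sum_kt'^k\delta'\omega'_k\in\mathcal N$, where $\omega'_k=\omega(\partial'_k)$.

Apply $\delta$ to $\omega_j=\sum_k\omega'_k\,\partial_jz^k$, contract with $t$, and use (3). This gives
$$\sum_jt^j\delta\omega_j-\sum_kt'^k\delta'\omega'_k=\sum_k\omega'_k\,(t\,\xi^k)+\sum_{k,h}t'^k(\partial'_h\omega'_k)\,\xi^h.$$
By (5), it follows that $(\omega(w)\,t+a)\eta\equiv0$ for some $a\in F$. By (4), either $\omega(w)=0$ or $t$ annihilates $Z$.

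Suppose that $\omega(w)$ does not vanish identically on $Y$. Then every $\zeta\in Z$ is tangent to $Y$ at all points of a dense open subset. Differentiation in the direction $\zeta$ thus preserves the ideal of $Y$, and Taylor's formula gives $Y+\zeta\subseteq Y$. As $0\in Y$, we get $Z\subseteq Y$. This is impossible for distinct components. Hence
$$Y\subseteq w^\perp=\operatorname{span}\{\nabla x_h:h\ne m,n\}.$$

Expand a point $\omega\in Y$ with coordinates in $\bar E_l$ in these $d-1$ gradients. Suppose some $\nabla x_h$ with $h\neq l$ has a nonzero coefficient. Then $\nabla x_h$ lies in the span of $\omega$ and the other $d-2$ gradients. That is a proper subspace defined over $\bar E_{-h}$, contrary to Lemma 2(3). Such points are dense in $Y$, and $Y\neq\{0\}$. The claim follows.

Call a component *radial* if it is one of the lines $F\,\nabla x_l$. By Lemma 2(3), such a line can only be owned by $l$, in either model. So $Z$ is not radial. Let $\nu>0$ be the number of nonradial components. By symmetry each output owns $\nu/N$ of them, in either model. By the claim, each of them has $o(Y)=n$ or $o'(Y)=m$. Hence $\nu\le2\nu/N$, contradicting $N\ge3$. ∎

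*Proof of Theorem 1.* **(2)⇒(3).** Apply Propositions 2 and 1 with $\mathcal G'=\mathcal G$.

**(3)⇒(2).** If $I=0$, every reparametrization of $g$ satisfies the criterion, so (3) fails.

Suppose $N=d$, and let $\Delta\notin I$. By primality there are $g\in\mathcal G$ and a point $s^*$ at which $\Delta$, $W$ and all $\partial_kg_1$ are nonzero. Obtain $\hat g\in\mathcal G$ by replacing $g_1(s)$ with $g_1(s^*+(1+\epsilon)(s-s^*))$. Near $s^*$ the map $v=g^{-1}\circ\hat g$ is a diffeomorphism, and
$$Dv(s^*)=\mathrm{Id}+\epsilon\,(Dg)^{-1}e_1(\nabla g_1)^\top.$$
For small $\epsilon\ne0$ this matrix is close to the identity but not block diagonal. So $\hat g$ is not disentangled.

**(2)⇒(1).** The module $\Theta^{[d+1]}$ is generated by $\theta=dx_{d+1}-\sum_l(X_lx_{d+1})\,dx_l$. Its characteristic variety is proper, by Lemma 3(2) and Step 1 above. So a nonzero operator $\sum c_\alpha X^\alpha$ kills $\theta$. Now $X^\alpha\theta$ equals $d(X^\alpha x_{d+1})$ plus a combination of $dx_1,\dots,dx_d$. By (F1), the elements $x_1,\dots,x_d$ and $X^\alpha x_{d+1}$ are algebraically dependent. Thus $\mathfrak a(\mathcal G)\ne0$.

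**(1)⇒(2).** If $I=0$, every graph satisfies the criterion, so $\mathfrak a(\mathcal G)=0$. If $N=d$, data polynomials involve only $x_1,\dots,x_d$. These take an open set of values, so again $\mathfrak a(\mathcal G)=0$. ∎

### A.5 Proof of Theorem 2

Relabel the outputs so that $W\notin I$, and take a common realization of $\mathcal G$ with itself. By condition (2), the gradients span $T^*$ after any $q$ of them are removed. In particular, more than $q$ outputs depend on each factor. By Lemma 1, every $\omega\in\bigcup_iV_i$ lies in at least $q$ of the cones $C_n$.

Now let $\omega$ be nonzero in two blocks $i\ne j$, and put $B=\{i,j\}$. If $i$ and $j$ are Type A independent at output $n$, then $C_n^B\ne V_B$. So every coordinate subspace in $C_n^B$ lies in $V_i\cup V_j$. By Lemma 2(2), the projection of $\omega$ to $V_B$ lies in at most $d_i+d_j-1$ of these cones. Hence $\omega$ lies in at most $\mu_{ij}+d_i+d_j-1\le q-1$ of the $C_n$.

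Together these statements give
$$\bigcup_iV_i=\bigcap_{|O|=N-q+1}\ \bigcup_{n\in O}C_n.$$
Each such $O$ satisfies the hypothesis of Lemma 3(2), by condition (2). The right side therefore depends only on $F$, $T$ and the $x_n$. It follows that $\bigcup_iV_i=\bigcup_jV'_j$. Comparing components and applying Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 3

Write $\mathfrak a$ and $\mathfrak a'$ for the two data ideals.

If some $Q\in\mathfrak a'$ is not in $\mathfrak a$, let $\Delta$ be $W$ times its numerator. Where $\Delta[g]\neq0$, the data manifold violates an equation of $\mathcal G'$. This is alternative (1).

If $\mathfrak a'\subsetneq\mathfrak a$, then for all large $k$ their parts of order at most $k$ are strictly nested prime ideals in a polynomial ring with finitely many variables. This gives alternative (2).

If $\mathfrak a'=\mathfrak a$, then all $\rho_k$ agree and both models are falsifiable. By Theorem 1 both criteria are nonzero and $N\ge d+1$. Propositions 2 and 1 give alternative (3). ∎

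### A.7 Proof of Corollary 1

Let $\mathcal G$ consist of the maps that agree near each point with a slot network $g^\lambda$ with untied features. The parameter $\lambda$ ranges over a Fréchet space of weights and smooth functions.

**Step 1.** *$\mathcal G$ is a modular model.* Blockwise diffeomorphisms can be absorbed locally into the features of each output, which gives modularity.

For primality, let $P_1,P_2\notin I(\mathcal G)$ and fix a point $s$. After translating the features, there are parameters with $P_1[g^{\lambda_1}](s)\ne0$ and $P_2[g^{\lambda_2}](s)\ne0$. These values depend on finitely many derivatives of the free functions at finitely many points. By Hermite interpolation we may take all free functions to be polynomials. Along the line through $\lambda_1$ and $\lambda_2$, both values are then nonzero analytic functions. Their product is nonzero somewhere, so $P_1P_2\notin I(\mathcal G)$.

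**Step 2.** *The outputs satisfy equations.* By the chain rule, the derivatives of $g_n$ of order at most $k$ at a point are fixed polynomials in the weights and in the derivatives of order at most $k$ of the features, activations and free functions.

In case (1) there are $O(k^{d-1})$ such arguments, against $\binom{k+d}{d}$ derivatives of $g_n$. For large $k$ the latter are algebraically dependent. The model is symmetric, so Theorem 1 applies.

In case (2), differentiate only with respect to $s_i$ and $s_j$. The same count, with $d_i+d_j$ in place of $d$, gives $\mu_{ij}=0$. By Lemma 2(3) and primality, some member has a point at which all $d\times d$ Jacobian minors are nonzero. So Theorem 2 applies.

In either case, let $\Delta$ be the resulting polynomial.

**Step 3.** *Genericity.* Fix $s$. The set of $\lambda$ with $\Delta[g^\lambda](s)\ne0$ is open and contains a polynomial parameter. It is dense, by the line argument of Step 1 and the density of polynomials. Intersecting over rational points $s$ gives a residual set of parameters for which $\Delta[g^\lambda]\ne0$ on a dense set.

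For polynomials of a sufficiently large fixed degree, $\Delta[g^\lambda](s)$ is a nonzero analytic function of finitely many parameters. It is therefore nonzero for almost every $\lambda$. Analyticity in $s$ then again gives a dense set of points.

For tied features, use only points whose slots are pairwise distinct. At such a point a single polynomial can match finitely many prescribed derivatives at $s_1,\dots,s_K$, so both arguments are unchanged.

Finally, let $\hat g=g\circ v$ have the same architecture. Then $Dv$ is block diagonal up to a permutation on a dense set. By continuity and invertibility this holds everywhere, with a locally constant permutation. So $\hat g$ is disentangled. ∎

## B Examples

In these examples the factors are scalar and $N>d$.

**Example 1 (Outputs must be adjustable separately).** Consider all maps $g\circ M\circ h$, where $g$ is additive, $M$ is invertible and linear, and $h$ is a blockwise diffeomorphism. This class is symmetric and closed under *simultaneous* blockwise reparametrization of all outputs. It generates the same manifolds as the additive model, so it is falsifiable. It is not identifiable, because $M$ can be changed freely.

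**Example 2 (Factors must act nonparametrically).** The affine maps form a symmetric, falsifiable model that satisfies Definition 2(1) but not 2(2). Every linear mixing of the factors preserves it.

**Example 3 (Genericity and the gap are needed).** The two-layer networks
$$x_n=\sum_{j=1}^d\varphi_{n,j}\Big(\sum_{i=1}^da_{n,j,i}(s_i)\Big)$$
form a generically identifiable model, by the proof of Corollary 1. This model contains $g\circ M$ for every additive $g$ and every linear $M$. Additive generators are thus exceptional in it, and it fits additive data with entangled decoders. As Theorem 3 requires, it is strictly more expressive than the additive model.
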